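# On the Complexity of Teaching a Pruned Concept Class

Claude

*Autonomous unpublished manuscript*

Goldman and Kearns proved that a class of $m$ concepts with teaching dimension at least $m-k$ can be brought down to teaching dimension $k$ by removing one concept. We determine the worst-case effect of removing more. If a fixed fraction $\beta<1$ of the concepts must be kept, the best teaching dimension that can be guaranteed is $\Theta(m^{1/(\lfloor 1/\beta\rfloor+1)})$. If the teacher is allowed $k$ examples, where $(\log m)^{1+\varepsilon}\le k\le m$, the number of concepts that can always be kept is $\Theta(m\log k/\log m)$, and this order is already attained at VC dimension two. If only $o(m)$ concepts may be removed, we find the optimal teaching dimension up to a factor $1+o(1)$.

## 1. INTRODUCTION

The teaching dimension of a concept class is the number of examples needed to single out its hardest concept. Unlike the VC dimension, it can collapse when one concept is taken away. The *removal theorem* of Goldman and Kearns [5, Theorem 4] says that if $\mathrm{TD}(C)\ge |C|-k$, then $\mathrm{TD}(C-\{f\})\le k$ for some $f\in C$. So one removal always brings a class of $m$ concepts down to teaching dimension $m/2$. In this paper we extend that theorem to an optimal trade-off between the number of concepts removed and the teaching dimension of what remains.

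Our main result (Theorem 8) is that the trade-off is a staircase. Keeping a fixed fraction $\beta<1$ of the class, with $1/(L+1)<\beta\le 1/L$, costs
$$\Theta\big(m^{1/(L+1)}\big)$$
examples in the worst case. Thus keeping 51 percent of a class can cost order $m^{1/2}$, keeping half costs order $m^{1/3}$, and keeping a third costs order $m^{1/4}$. The best earlier bound we know of, which follows from Kushilevitz, Linial, Rabinovich, and Saks [10], is $O(\sqrt m)$ for every fixed $\beta$.

We then consider a teacher with a small budget. Every class splits into at most $\lg m+1$ classes of teaching dimension at most $\lg m$ (Corollary 3). For $(\lg m)^{1+\varepsilon}\le k\le m$, every class has a subclass of $\Omega(m\log k/\log m)$ concepts with teaching dimension at most $k$. This order is optimal even among classes of VC dimension two (Theorem 10).

Finally, when $r=o(m)$ concepts may be removed, we show that the worst-case teaching dimension is
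$$(1+o(1))\min_{s=1,2,\ldots}\left\{\frac{(s+1)m}{2(r+1)}+\frac{r+1}{2s}\right\}$$
(Theorem 12). This is asymptotic to $m/2$ for $r=1$, and to $\sqrt m$ for $\sqrt m\ll r\ll m$. The upper bound comes from an inequality (Theorem 5) that contains the removal theorem as a special case.

## 2. THE TEACHING DIMENSION AFTER PRUNING

A *concept* is a function from an instance space $X$ to $\{0,1\}$, which we also view as a subset of $X$. A *class* is a finite set of concepts. A set $T\subseteq X$ is a *teaching set* for $f$ in $C$ if every other concept of $C$ disagrees with $f$ somewhere on $T$. Write $\mathrm{TD}(f,C)$ for the least size of such a set, and let $\mathrm{TD}(C)=\max_{f\in C}\mathrm{TD}(f,C)$, with $\mathrm{TD}(\emptyset)=0$.

We measure the trade-off in two equivalent ways:
$$P(m,r)=\max_{|C|=m}\ \min\{\mathrm{TD}(S): S\subseteq C,\ |S|\ge m-r\},$$
$$K(m,k)=\min_{|C|=m}\ \max\{|S|: S\subseteq C,\ \mathrm{TD}(S)\le k\}.$$
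The instance space is unrestricted.

One example suffices to eliminate one concept. Hence, for $f\in S\subseteq C$,
$$\mathrm{TD}(f,S)\le \mathrm{TD}(f,C)\le \mathrm{TD}(f,S)+|C-S|. \tag{1}$$
In particular, a class of at most $k+1$ concepts has teaching dimension at most $k$. Writing $C^{x,b}=\{c\in C:c(x)=b\}$, we also have
$$\mathrm{TD}(f,C^{x,f(x)})\ge \mathrm{TD}(f,C)-1. \tag{2}$$

To *pad* a class $C$ is to add new instances, on which the old concepts are zero, and to add the singleton of each new instance as a concept. By (1), every subclass $S$ of the padded class satisfies $\mathrm{TD}(S)\ge\mathrm{TD}(S\cap C)$.

We write $\lg$ for the binary logarithm and $\Phi(t,L)=\sum_{i=0}^{L}\binom ti$. For $1\le h\le t$ we have $\Phi(t,h)\ge\binom th\ge (t/h)^h$.

Section 3 discusses earlier work. Section 4 proves two general upper bounds. Section 5 constructs classes that match them and evaluates $P$ and $K$. Section 6 collects the results and lists what remains open.

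## 3. RELATED WORK

The closest earlier work after [5] is that of Kushilevitz, Linial, Rabinovich, and Saks [10]. They proved that every nonempty class $F$ satisfies
$$\frac1{|F|}\sum_{f\in F}\mathrm{TD}(f,F)\le 2\sqrt{|F|}, \tag{3}$$
and they showed, using the points and lines of a projective plane, that the order of this bound is right. Their proof separates the $j$ hardest concepts from one another and bounds their total cost by $m+O(j^2)$. This gives $P(m,r)=O(m/(r+1)+\sqrt m)$ and $K(m,k)=\Omega(\min\{m,k^2\})$. The first step of our staircase, $\beta>1/2$, can be read off from their argument and their example. The case $L=1$ of our Lemma 1 is essentially their argument, and Lemma 11 adapts their example. What is new here is every later step of the staircase, the nearly linear subclasses for small $k$, and the sharp asymptotics throughout $r=o(m)$.

Zilles, Lange, Holte, and Zinkevich [14] introduced recursive teaching, in which the easiest concepts are removed repeatedly. The layers in Theorem 2 come from a version of this process with a fixed threshold. Hu, Wu, Li, and Wang [6] bounded the recursive teaching dimension by $O(d^2)$ at VC dimension $d$. Chen, Liang, and Wang [2] recently gave a matching lower bound (see also arXiv:2612.21318 and arXiv:2612.23478). These results concern the easiest concept of each subclass, and they do not provide a large subclass all of whose concepts are easy. Indeed, Theorem 10 gives classes of VC dimension two in which every subclass of linear size has teaching dimension $m^{\Omega(1)}$.

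Section 4.2 reduces teaching to the problem of covering a member of a set system by other members. This is the setting of the conjecture of Erdős, Frankl, and Füredi [3] on cover-free families. Huang and Liu [8] recently proved its asymptotic form, and Hu and Zhang [7] proved its strong form. Our covering estimate is closely related to their results. We prove it in full but claim no priority for it. Its proof uses the familiar device of counting the nonzero entries of a basic solution, as in Beck and Fiala [1] and Jain [9].

We also borrow the recursion in Sauer's lemma [11], and the use of power sums to exclude short additive relations, as in the graphs of Wenger [12].

## 4. BOUNDS FOR ARBITRARY CONCEPT CLASSES

### 4.1. *Splitting a Class into Easy Layers*

A concept is hard to teach only if many other concepts stand in its way. If those concepts are hard in turn, the class must be larger still. To make this precise, call $C_0\supseteq C_1\supseteq\cdots\supseteq C_L$ a *$t$-tower of length $L$* if
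$$\mathrm{TD}(f,C_{i-1})\ge t\qquad\text{for all }1\le i\le L\text{ and } f\in C_i .$$

LEMMA 1. *Let $t,L\ge0$ and $1\le a\le t+1$ be integers. In any $t$-tower of length $L$ with $|C_L|\ge a$,*
$$|C_0|\ \ge\ \Phi(t,L)+\sum_{i=1}^{a-1}\binom{t-i}{L}.$$
*In particular, if $|C_L|\ge t+1$ then $|C_0|\ge\Phi(t,L+1)$.*

*Proof.* We use induction on $t$. If $t=0$ or $L=0$, the bound says only that $|C_0|\ge a$. So let $t,L\ge1$. By (2), for every instance $x$ and label $b$, the classes $C_0^{x,b}\supseteq\cdots\supseteq C_L^{x,b}$ form a $(t-1)$-tower.

Suppose first that $a=1$, and take $f\in C_L$. Since $\mathrm{TD}(f,C_{L-1})\ge1$, there is a concept $g\ne f$ in $C_{L-1}$. Split the tower at an instance where $f$ and $g$ differ. The side of $f$ is a $(t-1)$-tower of length $L$ whose last class is nonempty. The side of $g$, with its last class dropped, is a $(t-1)$-tower of length $L-1$ whose last class is nonempty. Hence
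$$|C_0|\ge\Phi(t-1,L)+\Phi(t-1,L-1)=\Phi(t,L).$$

Now suppose that $a\ge2$. Choose $a$ concepts of $C_L$ and an instance that divides them into nonempty groups, of sizes $a'$ and $a''$. Both sizes are at most $t$. Applying the induction hypothesis to each side gives
$$|C_0|\ge 2\Phi(t-1,L)+\sum_{i=1}^{a'-1}\binom{t-1-i}{L}+\sum_{i=1}^{a''-1}\binom{t-1-i}{L}.$$
The summands are nonincreasing in $i$, so the two sums together are at least $\sum_{i=1}^{a-2}\binom{t-1-i}{L}$. Since $2\Phi(t-1,L)=\Phi(t,L)+\binom{t-1}{L}$, the bound follows.

The last assertion follows from $\sum_{i=1}^{t}\binom{t-i}{L}=\binom{t}{L+1}$. ∎

THEOREM 2. *Let $k,L\ge0$ be integers, and let $|C|<\Phi(k+1,L+1)$. After at most $k+1$ concepts are removed, the rest of $C$ can be partitioned into classes $D_1,\ldots,D_L$, each of teaching dimension at most $k$. Moreover, $\mathrm{TD}(f,C)\le k$ for every $f\in D_1$.*

*Proof.* Put $C_0=C$, and for $1\le i\le L$ let
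$$D_i=\{f\in C_{i-1}:\mathrm{TD}(f,C_{i-1})\le k\},\qquad C_i=C_{i-1}-D_i.$$
By (1), $\mathrm{TD}(D_i)\le k$. The classes $C_i$ form a $(k+1)$-tower, so Lemma 1 gives $|C_L|\le k+1$. Remove $C_L$. ∎

For $L<k$, the threshold $\Phi(k+1,L+1)$ is exact for this procedure. If $C$ consists of the subsets of size at most $L+1$ of a $(k+1)$-element set, then each round removes just the largest sets, and $k+2$ concepts remain.

The removed concepts themselves form a class of teaching dimension at most $k$. So Theorem 2 partitions all of $C$ into at most $L+1$ such classes. Taking $L=k=\lfloor\lg m\rfloor$, for which $\Phi(k+1,L+1)=2^{k+1}>m$, gives the following.

COROLLARY 3. *Every class of $m$ concepts can be partitioned into at most $\lg m+1$ classes of teaching dimension at most $\lg m$.*

Goldman and Kearns obtained a logarithmic teaching dimension for classes closed under exclusive-or [5, Theorem 19]. Corollary 3 obtains it for every class, at the price of logarithmically many parts.

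### 4.2. *The Total Cost of Several Concepts*

For sharp constants we need a finer argument. Define
$$\varphi(d)=\begin{cases}1-d,&0\le d\le 1/2,\\ 1/(4d),&d\ge1/2.\end{cases}$$
Then $d+\varphi(d)\ge1$, and $d\varphi(d)$ is nondecreasing in $d$.

LEMMA 4. *Let $(E_i)$ be a finite family of subsets of a finite set $A$, with weights $z_i\ge0$, and let $d(c)=\sum_{i:c\in E_i}z_i$. Then $A$ can be covered by at most*
$$\sum_i z_i+\sum_{c\in A}\varphi(d(c))$$
*sets, each of which is a singleton or one of the $E_i$.*

*Proof.* We use induction on $|A|$, the empty case being trivial. If some $d(c)=0$, cover $c$ by a singleton and delete it. The term $\varphi(0)=1$ pays for this.

Suppose that all $d(c)$ are positive. Replace $z$ by a basic optimal solution of the linear program that minimizes $\sum z_i$ subject to $z\ge0$ and the $|A|$ equations fixing the values $d(c)$. This does not increase the claimed bound, and at most $|A|$ weights are now nonzero. Since
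$$\sum_i\sum_{c\in E_i}\frac{z_i}{d(c)}=|A|,$$
some $i$ has $\sum_{c\in E_i}z_i/d(c)\ge1$. For $c\in E_i$ we have $d(c)\ge z_i$, and hence $\varphi(d(c))\ge\varphi(z_i)\,z_i/d(c)$. Therefore
$$z_i+\sum_{c\in E_i}\varphi(d(c))\ge z_i+\varphi(z_i)\ge1 .$$
These terms pay for putting $E_i$ in the cover. Apply the induction hypothesis to $A-E_i$ and the traces of the other sets on it. The values $d(c)$ on $A-E_i$ are unchanged, so the remaining terms pay for the rest of the cover. ∎

THEOREM 5. *Let $F\subseteq C$, and for each $f\in F$ let $T_f$ be a teaching set for $f$ in $F$. Let $N$ be the number of unordered pairs $\{f,g\}\subseteq F$ for which some concept of $C$ agrees with $f$ on $T_f$ and with $g$ on $T_g$. Then for every integer $s\ge1$,*
$$\sum_{f\in F}\mathrm{TD}(f,C)\ \le\ \sum_{f\in F}|T_f|+\frac Ns+\frac{s+1}{2}\,|C-F| .$$

*Proof.* Let $A_f$ be the set of concepts of $C$, other than $f$, that agree with $f$ on $T_f$. Then $A_f\subseteq C-F$, and $N$ counts the pairs with $A_f\cap A_g\neq\emptyset$. To complete $T_f$ to a teaching set in $C$, we must eliminate $A_f$.

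Let $g\in F-\{f\}$. The set $T_g$ contains an instance $x$ with $f(x)\ne g(x)$, and every concept of $A_g$ takes the value $g(x)$ there. So a single example for $f$ eliminates all of $A_f\cap A_g$. A single example also eliminates any one concept of $A_f$.

Let $N_f$ be the number of $g\ne f$ with $A_f\cap A_g\ne\emptyset$, and give each of these intersections weight $1/(2s)$. Let $\ell(c)$ be the number of $g\in F$ with $c\in A_g$. Lemma 4, applied to $A_f$, gives
$$\mathrm{TD}(f,C)\le|T_f|+\frac{N_f}{2s}+\sum_{c\in A_f}\varphi\!\left(\frac{\ell(c)-1}{2s}\right).$$
Now sum over $f$. We have $\sum_f N_f=2N$. A concept $c\in C-F$ with $\ell(c)=\ell\ge1$ contributes $\ell\,\varphi((\ell-1)/(2s))$, which equals
$$\frac{\ell(2s+1-\ell)}{2s}\quad\text{if }\ell\le s+1,\qquad\qquad \frac{s\ell}{2(\ell-1)}\quad\text{if }\ell\ge s+1 .$$
Over the integers, the first expression is largest at $\ell=s$ and $\ell=s+1$. The second is decreasing in $\ell$. Both are therefore at most $(s+1)/2$. ∎

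To recover the removal theorem, take $F=\{f,g\}$, $s=1$, and $T_f=T_g=\{x\}$, where $f(x)\ne g(x)$. Then $N=0$, and we get $\mathrm{TD}(f,C)+\mathrm{TD}(g,C)\le|C|$. So if $f$ needs at least $|C|-k$ examples, every other concept needs at most $k$.

## 5. COMPUTING THE TRADE-OFF

### 5.1. *Keeping a Fixed Fraction*

For lower bounds we need classes that stay hard however they are pruned. Let $L\ge1$. A *$(q,L)$-ladder of width $n$* is a class partitioned into levels $B_0,\ldots,B_L$ of $n$ concepts each, with a successor relation such that for every $j<L$:

1. Each concept of $B_j$ has exactly $q$ successors, all in $B_{j+1}$, and each concept of $B_{j+1}$ is a successor of exactly $q$ concepts of $B_j$.
2. For every $f\in B_j$ and every instance $x$, at most one successor of $f$ disagrees with $f$ at $x$.

An easy subclass of a ladder cannot be much larger than one level.

LEMMA 6. *Every subclass $S$ of a $(q,L)$-ladder of width $n$ satisfies*
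$$|S|\le n\left(1+\frac{L\cdot\mathrm{TD}(S)}{q}\right).$$

*Proof.* For each $f\in S$, fix a smallest teaching set $T_f$ in $S$. Choose $f_0$ uniformly from $B_0$, and for $j<L$ choose $f_{j+1}$ uniformly among the successors of $f_j$. By property 1, $f_j$ is uniform on $B_j$. So the set $J=\{j:f_j\in S\}$ has expected size $|S|/n$.

At the step from $f_j$ to $f_{j+1}$ we *watch* the set $T_{f_i}$, where $i$ is the largest element of $J$ with $i\le j$. If there is no such $i$, we watch the empty set. Call the step *visible* if $f_j$ and $f_{j+1}$ disagree at a watched instance. The watched set is determined by $f_0,\ldots,f_j$ and has size at most $\mathrm{TD}(S)$. By property 2, each step is visible with probability at most $\mathrm{TD}(S)/q$.

Let $i<i'$ be consecutive elements of $J$. Then $f_i$ and $f_{i'}$ are distinct members of $S$, so they disagree on $T_{f_i}$. This set is watched at every step between them, so one of those steps is visible. There are thus at least $|J|-1$ visible steps. Taking expectations gives $|S|/n-1\le L\cdot\mathrm{TD}(S)/q$. ∎

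LEMMA 7. *For every $L\ge1$ and every prime $p>L+1$, there is a $(p,L)$-ladder of width $p^{L+1}$.*

*Proof.* Put $h=L+1$, and let $\gamma(a)=(a,a^2,\ldots,a^h)\in\mathbb F_p^h$ for $a\in\mathbb F_p$. Suppose that two multisets of the same size, at most $h$, have the same sum of $\gamma$-values. Since $p>h$, Newton's identities show that they have the same elementary symmetric functions. Hence they are equal.

Let $W_e$ be the set of all sums $\gamma(a_1)+\cdots+\gamma(a_e)$, with $W_0=\{0\}$. The instance space is $\mathbb F_p^h\times\{0,\ldots,L\}$. Level $B_j$ consists of the concepts
$$c_{v,j}=\{(x,i): 0\le i\le j,\ v-x\in W_{j-i}\},\qquad v\in\mathbb F_p^h .$$
All these concepts are distinct, since $(v,j)$ is the unique member of $c_{v,j}$ with largest second coordinate. For $j<L$, the successors of $c_{v,j}$ are the concepts $c_{v+\gamma(a),\,j+1}$ with $a\in\mathbb F_p$. Property 1 is immediate.

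Every successor contains $c_{v,j}$. For property 2, it therefore suffices to show that an instance $(x,i)$ lying in two successors also lies in $c_{v,j}$. Let the two successors correspond to $a\ne b$, and put $e=j+1-i$. For suitable elements $a_l$ and $b_l$,
$$v+\gamma(a)-x=\sum_{l=1}^e\gamma(a_l),\qquad v+\gamma(b)-x=\sum_{l=1}^e\gamma(b_l).$$
Thus $\gamma(a)+\sum_l\gamma(b_l)=\gamma(b)+\sum_l\gamma(a_l)$. Each side has $e+1\le h$ terms, so the multisets $\{a,b_1,\ldots,b_e\}$ and $\{b,a_1,\ldots,a_e\}$ are equal. Since $a\ne b$, we have $e\ge1$ and $a=a_l$ for some $l$. Cancelling this term in the first equation gives $v-x\in W_{e-1}=W_{j-i}$. Hence $(x,i)\in c_{v,j}$. ∎

We can now prove the main result.

THEOREM 8. *Fix $0<\beta<1$, and let $L=\lfloor1/\beta\rfloor$ and $h=L+1$. Then*
$$P(m,\lfloor(1-\beta)m\rfloor)=\Theta(m^{1/h}).$$
*More precisely, for all sufficiently large $m$,*
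$$(1-o(1))\,\frac{h\beta-1}{L}\left(\frac mh\right)^{1/h}\ \le\ P(m,\lfloor(1-\beta)m\rfloor)\ \le\ 2h\,m^{1/h}+1 .$$

*Proof.* Removing at most $\lfloor(1-\beta)m\rfloor$ concepts is the same as keeping at least $\beta m$. Note that $1/h<\beta\le1/L$, so $h\beta-1>0$.

We first prove the upper bound. Let $|C|=m$ and $k=\lfloor h\,m^{1/h}\rfloor$. Then $k=o(m)$ and $\Phi(k+1,h)\ge((k+1)/h)^h>m$. Let $D_1,\ldots,D_L$ be the classes given by Theorem 2.

If $L=1$, then $|D_1|\ge m-k-1\ge\beta m$ for large $m$, and we keep $D_1$. If $L\ge2$ and some $D_i$ has at least $m/L$ members, we keep that class. Otherwise all the $D_i$ have fewer than $m/L$ members. Together they have at least $m-(k+1)$, so each has more than $m/L-(k+1)$. For large $m$ we can therefore choose $E\subseteq D_1$ with $|E|=k+1$, and we keep $D_2\cup E$. This class has more than $m/L$ members. A concept of $E$ needs at most $k$ examples, even in $C$. By (1), a concept of $D_2$ needs at most $k+|E|=2k+1$ examples in $D_2\cup E$.

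We now prove the lower bound. Let $p$ be the largest prime with $hp^h\le m$. By the prime number theorem, $p=(1-o(1))(m/h)^{1/h}$. Pad the ladder of Lemma 7 to $m$ concepts, which adds $o(m)$ concepts. If $S$ is a subclass with $|S|\ge\beta m$, then its intersection $S'$ with the ladder has at least $(h\beta-o(1))p^h$ members. Lemma 6 gives
$$\mathrm{TD}(S)\ge\mathrm{TD}(S')\ge \frac pL\,(h\beta-1-o(1)).\qquad ∎$$

### 5.2. *Small Budgets and VC Dimension Two*

Wider ladders can be built with VC dimension two, however many levels they have.

LEMMA 9. *Let $q\ge2$ and $L\ge1$, and let $G$ be a $q$-regular graph on $n$ vertices with girth at least $6L+2$. The balls of $G$ with radii $0,\ldots,L$ form a $(q,L)$-ladder of width $n$. This class, and every padding of it, has VC dimension at most two.*

*Proof.* Write $B(v,j)$ for the ball with center $v$ and radius $j$. By the girth condition, every ball of radius at most $3L$ induces a tree. For $j\le L$, the tree induced by $B(v,j)$ has radius $j$ and unique center $v$, so these balls are all distinct.

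Put $B(v,j)$ in level $j$. For $j<L$, let its successors be the balls $B(u,j+1)$ with $u$ adjacent to $v$. Property 1 holds, and every successor contains $B(v,j)$. Suppose that $x\in B(u,j+1)-B(v,j)$. In the tree induced by $B(v,L+1)$, the path from $v$ to $x$ must begin with the edge $vu$, since otherwise $x$ would be at distance at least $j+2$ from $u$. So $x$ determines $u$, which is property 2.

It remains to apply the standard argument for balls in a tree. A shattered set of three instances must lie in one concept, and hence in some ball $B(w,L)$. Every concept that meets the set is then a ball of the tree induced by $B(w,3L)$. Let $o$ be the median of the three vertices in this tree, and name them $x,y,z$ so that $x$ is nearest to $o$. From any center, the path to $y$ or the path to $z$ passes through $o$. So a ball containing $y$ and $z$ also contains $x$, and the set is not shattered. ∎

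We use the theorem of Erdős and Sachs [4] in the following form. For all $q\ge2$ and $g\ge3$, there is a $q$-regular graph of girth at least $g$ on at most $q^g$ vertices.

THEOREM 10. *Fix $\varepsilon>0$. For all sufficiently large $m$ and all integers $k$ with $(\lg m)^{1+\varepsilon}\le k\le m$,*
$$\frac{1}{2+1/\varepsilon}\cdot\frac{m\lg k}{\lg m}\ \le\ K(m,k)\ \le\ 65\,\frac{m\lg k}{\lg m}.$$
*The upper bound holds for all $\lg m\le k\le m$, and it is witnessed by a class of VC dimension at most two.*

*Proof.* Put $\lambda=\lg m$. For the lower bound, let $h=\lceil\lambda/\lg(k/\lambda)\rceil$. For large $m$ we have $h\le\lambda\le k$, and so
$$\Phi(k+1,h)\ge\left(\frac{k+1}{h}\right)^h>\left(\frac k\lambda\right)^h\ge m .$$
By Theorem 2, any class of $m$ concepts splits into at most $h$ classes of teaching dimension at most $k$. One of them has at least $m/h$ members. Since $\lg(k/\lambda)\ge\frac{\varepsilon}{1+\varepsilon}\lg k$ and $\lg k\le\lambda$, we have $h\le(2+1/\varepsilon)\lambda/\lg k$.

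For the upper bound, let $L=\lfloor\lambda/(32\lg k)\rfloor$. If $L=0$, the claimed bound exceeds $m$, and a class of singletons witnesses it. Otherwise put $q=k^2$, and take a $q$-regular graph of girth at least $6L+2$ on $n_0$ vertices, where
$$n_0\le q^{6L+2}\le k^{16L}\le\sqrt m .$$
Apply Lemma 9 to the disjoint union of $\lfloor m/((L+1)n_0)\rfloor$ copies of this graph. We obtain a ladder of width $n\le m/(L+1)$. Padding it to $m$ concepts adds fewer than $(L+1)\sqrt m$ concepts.

Since $L\le\lambda\le k$, we have $Lk/q\le1$. By Lemma 6, a subclass of teaching dimension at most $k$ contains at most $2n$ concepts of the ladder. For large $m$, its size is therefore at most
$$\frac{2m}{L+1}+(L+1)\sqrt m\ \le\ \frac{64\,m\lg k}{\lambda}+(\lambda+1)\sqrt m\ \le\ \frac{65\,m\lg k}{\lambda}.\qquad ∎$$

### 5.3. *Removing Few Concepts*

A *linear system* consists of a set of points and an indexed family of nonempty blocks of points, in which any two blocks share at most one point. One-point blocks may be repeated.

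LEMMA 11. *Suppose that a linear system has $v$ points and $b$ blocks, that each block has at most $w$ points, and that each point lies in at least $D$ blocks. If $r<v$ and $v+b\le m$, then $P(m,r)\ge D-wr/v$.*

*Proof.* Take a concept $\{x\}$ for each point $x$. For each block $B$, take a concept $B\cup\{y_B\}$, where $y_B$ is a new instance. Pad the class to $m$ concepts. The concepts of the blocks through $x$ differ from $\{x\}$ on pairwise disjoint sets. So in any subclass containing $\{x\}$, teaching it requires a separate example for each surviving block through $x$.

Suppose that at most $r$ concepts are removed, $r_1$ of them points. The $v-r_1$ surviving points lose at most $w(r-r_1)$ incidences in all. One of them therefore loses at most $w(r-r_1)/(v-r_1)\le wr/v$ blocks. ∎

A Steiner system $S(2,w,v)$ is a linear system on $v$ points in which every block has $w$ points and every pair of points lies in a block. Wilson [13] proved that, for each fixed $w\ge2$, such a system exists for all sufficiently large $v\equiv1\pmod{w(w-1)}$.

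THEOREM 12. *Let $r=r(m)=o(m)$ be a nonnegative integer, put $u=r+1$, and let*
$$M=\min_{s=1,2,\ldots}\left\{\frac{(s+1)m}{2u}+\frac{u}{2s}\right\}.$$
*Then $P(m,r)=(1+o(1))M$. In particular, $P(m,r)=(1+o(1))\sqrt m$ if also $r/\sqrt m\to\infty$.*

*Proof.* The inequality of arithmetic and geometric means gives $M\ge\sqrt m$.

For the upper bound, let $|C|=m$, and let $F$ consist of the $u$ concepts with the largest values of $\mathrm{TD}(f,C)$. Remove all of $F$ except its easiest member. By (1), the remaining class has teaching dimension at most the average of $\mathrm{TD}(f,C)$ over $F$. Apply Theorem 5 with smallest teaching sets $T_f$ in $F$, using (3) and $N\le u^2/2$. This gives
$$P(m,r)\le 2\sqrt u+M=(1+o(1))M .$$

For the lower bound, it suffices to consider subsequences along which $u/\sqrt m$ tends to a limit $\alpha\in[0,\infty]$. In each case we apply Lemma 11.

*Case 1: $\alpha^2<2$.* Take $u$ points, with every pair as a block. At each point add $\lfloor(m-u-\binom u2)/u\rfloor$ one-point blocks. This number is nonnegative for large $m$. Every point lies in at least $m/u+u/2-3$ blocks, so
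$$P(m,r)\ge m/u+u/2-5\ge M-5 .$$

*Case 2: $2\le\alpha^2<\infty$.* Choose the integer $s\ge2$ with $s(s-1)\le\alpha^2<s(s+1)$. For $0\le\theta\le1$ define
$$b(\theta)=\frac{1-\theta}{s(s-1)}+\frac{\theta}{s(s+1)},\qquad D(\theta)=\frac{1-\theta}{s-1}+\frac\theta s=\frac{s+1}{2}\,b(\theta)+\frac1{2s}.$$
Given a sufficiently small $\eta>0$, choose $\theta$ with $b(\theta)=(1-\eta)/\alpha^2$.

By Wilson's theorem, we can fix $w$ so that both $S(2,s,w)$ and $S(2,s+1,w)$ exist, and then take an $S(2,w,v)$ with $u\le v\le u+O(1)$. Replace each of its blocks independently, by a copy of $S(2,s+1,w)$ with probability $\theta$ and by a copy of $S(2,s,w)$ otherwise. Every point lies in $(v-1)/(w-1)$ of the original blocks. By Hoeffding's inequality and a union bound, there is an outcome in which, at every point, a fraction $\theta+o(1)$ of these blocks receive the first kind of replacement.

In the resulting linear system, every point lies in $(1+o(1))uD(\theta)$ blocks, each of size at most $s+1$. The number of blocks is $(1+o(1))u^2b(\theta)=(1-\eta+o(1))m$. Lemma 11 thus applies for large $m$, and it gives
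$$P(m,r)\ge(1-o(1))\left((1-\eta)\frac{(s+1)m}{2u}+\frac u{2s}\right)\ge(1-\eta-o(1))M .$$
Now let $\eta\to0$.

*Case 3: $\alpha=\infty$.* Taking $s=\lceil u/\sqrt m\rceil$ shows that $M\le\sqrt m+m/u$, so $M=(1+o(1))\sqrt m$. Let $p$ be the largest prime with $p^2+p+r\le m$, so that $p=(1-o(1))\sqrt m$. Put $j=\lfloor r/p\rfloor+1$, which is at most $p$ for large $m$.

Choose $I\subseteq\mathbb F_p$ with $|I|=j$. The points are the elements of $I\times\mathbb F_p$, and the blocks are the graphs over $I$ of the $p^2$ affine functions on $\mathbb F_p$. This is a linear system with $v=jp$ points, where $r<v\le r+p$. Each block has $j$ points, and each point lies in $p$ blocks. Hence
$$P(m,r)\ge p-r/p=(1-o(1))\sqrt m.\qquad ∎$$

## 6. CONCLUSIONS AND OPEN PROBLEMS

We have extended the removal theorem from one removed concept to a trade-off that reaches down to subclasses of polylogarithmic teaching dimension. Table I summarizes the results. Each row has matching upper and lower bounds.

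**TABLE I. Worst-Case Bounds for a Class of $m$ Concepts**

| Concepts kept | Teaching dimension | Source |
|---|---|---|
| $m-r$, with $r=o(m)$ | $(1+o(1))\min_s\left\{\frac{(s+1)m}{2(r+1)}+\frac{r+1}{2s}\right\}$ | Theorem 12 |
| $m-r$, with $\sqrt m\ll r\ll m$ | $(1+o(1))\sqrt m$ | Theorem 12 |
| $\beta m$, with $0<\beta<1$ fixed | $\Theta(m^{1/(\lfloor1/\beta\rfloor+1)})$ | Theorem 8 |
| $\Theta(m\log k/\log m)$ | $k$, with $(\lg m)^{1+\varepsilon}\le k\le m$ | Theorem 10 |

Two questions remain open. First, we have not found the leading constant on any step of the staircase. For fixed $\beta>1/2$, the construction in Case 3 gives the lower bound $((2\beta-1)/\sqrt\beta-o(1))\sqrt m$. Is this optimal?

Second, we have not determined $K(m,k)$ for smaller budgets. For $\lg m\le k\le(\lg m)^{1+\varepsilon}$, Corollary 3 and Theorem 10 leave a gap of a factor $O(\log\log m)$. For $k=o(\log m)$, nearly linear subclasses need not exist, since counting labeled samples in the class of all subsets of an $n$-element set gives $K(2^n,k)\le2^k\binom nk$. Is that class close to the worst case for every $k\ge2$ in this range?
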